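# Sinkhorn distances at every regularization in almost-linear time, via semiconcavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank methods compute the Sinkhorn distance between two clouds of $n$ points in near-linear time, with an overhead governed by the intrinsic dimension of the data. They need substantial regularization and a special cost. We show that both restrictions disappear when one of the two clouds is random. For every semiconcave cost whose gradients are spread out, we compute the Sinkhorn distance at any regularization in time $n^{1+o(1)}$, reading a near-linear number of cost entries. Without regularization, the dependence on the accuracy is polylogarithmic. In particular, with high probability, the exact optimal matching between a Gaussian sample and arbitrary polynomially separated data on an unknown manifold of fixed dimension in $\mathbb R^d$ is found in time $d\,n^{1+o(1)}$. The theorem also covers the squared geodesic distance on every compact Riemannian manifold. Query lower bounds show that neither of its two hypotheses can be dropped.

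## 1 Introduction

Optimal transport compares distributions through the geometry of the underlying space. Its main computational obstacle is that two clouds of $n$ points have $n^2$ pairwise costs. Given a cost matrix $C$ and probability vectors $p,q$, the Sinkhorn distance of Cuturi (2013) is

$$W_\eta:=\min_{P\in\mathcal M(p,q)}V(P),\qquad V(P):=\langle C,P\rangle-\eta^{-1}H(P).$$

Here $\mathcal M(p,q)$ is the set of couplings and $H$ is the Shannon entropy. The case $\eta=\infty$ is unregularized optimal transport.

Altschuler, Bach, Rudi and Niles-Weed (2018) showed that the cost matrix need not be formed. For the squared Euclidean cost and data on a suitable analytic $k$-dimensional manifold, a Nyström approximation of $e^{-\eta C}$ of rank about $c_\eta\log^{5k/2}(n/\varepsilon)$ suffices. This raises the question of whether low intrinsic dimension makes transport itself easy, or only its heavily regularized version. A global low-rank approximation cannot answer it. As $\eta$ grows, the optimal coupling between generic uniformly weighted clouds tends to a scaled permutation matrix.

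### 1.1 Our contributions

We give an almost-linear algorithm for all $\eta\in[1,\infty]$. Its two hypotheses are quantitative relatives of the semiconcavity and twist conditions in the existence theory of transport maps (Villani, 2009, Chapter 10). It applies when one cloud is random and the other is **arbitrary**, in each of these settings:

1. the squared Euclidean cost in any ambient dimension, with the arbitrary cloud on an unknown manifold of bounded reach and volume;
2. the squared geodesic distance on any compact Riemannian manifold, with no condition on curvature or the cut locus;
3. the cost $\|x-y\|^\alpha$ in fixed dimension, for any $\alpha>1$.

Two ingredients may be useful elsewhere. **(i)** Whatever feasible dual potentials are used to rescale the kernel, the result has a sparse nonnegative approximate factorization that can be found in near-linear time (Section 3). **(ii)** Logarithmically many such factorizations suffice to solve the transport problem, although they are very inaccurate on small entries (Section 4).

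Our hypotheses are not comparable with those of Altschuler et al., who need no randomness. The result is theoretical: the polylogarithmic factors are large, and we report no experiments.

### 1.2 Prior work

For general costs, the flow algorithms of Chen et al. (2022) and van den Brand et al. (2023) give high accuracy in time $n^{2+o(1)}$. For integer costs, Sharathkumar and Agarwal (2012) use $\tilde O(n^{3/2})$ weighted nearest-neighbor operations. For two samples from one planar distribution, Gattani, Raghvendra and Shirzadian (2023) and Raghvendra, Shirzadian and Sowle (2025) use $\tilde O(n^{7/4})$ such operations to match exactly. Approximation schemes such as that of Lahn and Raghvendra (2020) depend polynomially on $1/\varepsilon$. We know of no earlier almost-linear, high-accuracy algorithm for unregularized transport with curved data in unbounded dimension, or with general semiconcave costs.

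The low-rank approach was extended by Scetbon and Cuturi (2020) and Altschuler and Parrilo (2023), with ranks that still grow with $\eta$. Gupta et al. (2025) and Huang and Chen (2026) compute one softmax kernel product at any temperature in fixed ambient dimension $d$. The latter take worst-case time $\tilde O(n^{2-2/(\lfloor d/2\rfloor+1)})$ for $d\ge2$. Stromme (2024) showed that the *statistical* complexity of entropic transport is controlled by the simpler of the two measures. Corollary 1 is a computational counterpart.

We borrow several ideas. Lemma 2 is a form of the economic cap covering of Bárány and Larman (1988), whose algorithmic use was developed by Arya, da Fonseca and Mount (2017). Our landmarks are the barycentric spanners of Awerbuch and Kleinberg (2008), and we shift grids at random as in Arora (1998). Routing a block through a hub goes back to Feder and Motwani (1995), and appears in transport as the factored couplings of Forrow et al. (2019). Repeatedly solving a crude residual problem is the principle behind cost scaling (Gabow and Tarjan, 1989).

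### 1.3 Outline of paper

Section 2 states the results and the algorithm. Sections 3 and 4 analyze its two subroutines, and Section 5 combines them. Section 6 treats the three geometric settings, and Section 7 proves lower bounds. The appendix contains three standard lemmas.

## 2 Main result

### 2.1 Preliminaries and notation

**Problem setup.** We have query access to $C\in\mathbb R^{n\times n}$, where $n\ge2$, and we know a bound $R\ge\max(1,\|C\|_\infty)$. The entries of $p$ and $q$ are positive multiples of $1/N$. Each column $j$ comes with a point $w_j$ in the unit ball of $\mathbb R^k$, and we are given a number $A\ge2$.

**Assumption 1.** There exist vectors $g_{ij}\in\mathbb R^k$ with the following properties.

(a) *Semiconcavity.* For all $i,j,j'$, we have $\|g_{ij}\|\le A$ and
$$C_{ij'}\le C_{ij}+\langle g_{ij},w_{j'}-w_j\rangle+A\|w_{j'}-w_j\|^2 .$$

(b) *Spread.* For every $j$ and every convex $S\subset\mathbb R^k$,
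$$\#\{i:g_{ij}\in S\}\le A\,(n\operatorname{vol}S+\log n).$$

The algorithm is not given the vectors $g_{ij}$.

**Potentials.** For $\eta<\infty$ and $u,v\in\mathbb R^n$, define the slack, the rescaled kernel and the dual value by
$$s_{ij}:=C_{ij}-u_i-v_j,\qquad K_{ij}:=e^{-\eta s_{ij}},\qquad D(u,v):=\langle p,u\rangle+\langle q,v\rangle .$$
Write $\mathsf{KL}(P\|K):=\sum P_{ij}\log(P_{ij}/K_{ij})$. Every coupling $P$ satisfies
$$V(P)-D(u,v)=\eta^{-1}\mathsf{KL}(P\|K).\tag{1}$$
Call $(u,v)$ *feasible* if $\|K\|_1\le1$. In that case $s\ge0$ and $D(u,v)\le W_\eta$.

**Definition 1.** A *$(\theta,\xi)$-envelope* of $K$ is a matrix $\tilde K=\sum_hU_hV_h^\top$, given by nonzero nonnegative vectors $U_h,V_h$, such that entrywise
$$K\le\tilde K\le(1+\theta)K+\xi K^{1/8}.$$
Its *size* is the total number of nonzero entries of these vectors.

**Notation.** Matrix norms and powers are entrywise. Set $\Lambda:=\log(nNAR\eta/\varepsilon)$, omitting $\eta$ when it is infinite. The dimension $k$ is fixed. Implied constants may depend on it, except in exponents written $O(k)$. Running times count operations on real numbers, including rounding, exponentials and logarithms. All flow problems will have $O(\Lambda)$-bit integer data.

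### 2.2 Main result and proposed algorithm

> **Algorithm 1** (for $\eta<\infty$)
>
> 1. Set $\theta\gets\min(1,\eta\varepsilon)/192$, $u\gets-(R+2\eta^{-1}\log n)\mathbf 1$ and $v\gets0$. Draw $n$ independent uniform points of $Q:=[-3A,3A]^k$, called *probes*.
> 2. Compute a $(\theta,\theta/n^2)$-envelope $\tilde K$ of the rescaled kernel (Section 3).
> 3. From $\tilde K$, compute a coupling $\hat P$ and new potentials $(u',v')$ (Section 4).
> 4. If $D(u',v')-D(u,v)\le3\theta/\eta$, return $\hat P$ and $\hat W:=D(u,v)$. Otherwise set $(u,v)\gets(u',v')$ and go to line 2.

**Theorem 1.** *Suppose Assumption 1 holds, and let $\eta\in[1,\infty]$ and $\varepsilon\in(0,1)$. With probability at least $1-1/n$ over the probes, the following holds for all $p,q$. We can compute $\hat P\in\mathcal M(p,q)$, in factored form, and $\hat W\in\mathbb R$ such that*
$$\hat W\le W_\eta\le V(\hat P)\le\hat W+\varepsilon .$$
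*In expectation this takes $O(nM)$ queries to $C$ and $n^{1+o(1)}M$ time, where*
$$M=\Big(A\Lambda\big(1+\tfrac1{\eta\varepsilon}\big)\Big)^{O(k)}.$$
*If $\eta<\infty$, the optimal coupling $P^\eta$ satisfies $\mathsf{KL}(\hat P\|P^\eta)\le\eta\varepsilon$. If $\eta=\infty$, then $\hat P$ is listed explicitly and its entries are multiples of $1/N$.*

So a fixed Kullback–Leibler error costs only a polylogarithmic factor in $\eta$. At $\eta=\infty$ the dependence on $1/\varepsilon$ is polylogarithmic, and for uniform weights the output is a matching.

In the corollaries the points $y_j$ are arbitrary but fixed. The weights may depend on both clouds.

**Corollary 1 (unknown manifold, any ambient dimension).** *Let $\Omega$ be a smooth compact $k$-dimensional manifold without boundary in the unit ball of $\mathbb R^d$, with reach at least $1/\kappa$ and volume at most $\kappa$. Let $y_1,\dots,y_n\in\Omega$. Let $x_1,\dots,x_n\in\mathbb R^d$ be independent, and suppose that*

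*(i) $\mathbb P(|\langle x_i,e\rangle|>\kappa t)\le2e^{-t}$ for all unit vectors $e$ and all $t>0$;*

*(ii) the projection of $x_i$ onto each tangent space $T_{y_j}\Omega$ has density at most $\kappa$.*

*Let $C_{ij}=\|x_i-y_j\|^2$. Given only the points, the weights, $k$ and $\kappa$, the output of Theorem 1 can be computed in expected time $(dn+n^{1+o(1)})M$, on an event of probability $1-O(1/\log n)$. Here $A=O(\log^{O(1)}n)$, and all constants depend only on $k$ and $\kappa$.*

*If $\Omega$ is real analytic, the factor $1+\frac1{\eta\varepsilon}$ can be removed from $M$. The constants in the algorithm and in the bound then also depend on the number of analytic charts and the bounds on their derivatives.*

Conditions (i) and (ii) hold, with $\kappa$ independent of $d$, for the standard Gaussian and for every isotropic log-concave law (Lovász and Vempala, 2007). They also hold for arbitrary points of the unit ball perturbed by $\mathcal N(0,\sigma^2I)$ with $\sigma$ fixed. Condition (ii) typically fails when the $x_i$ are sampled from all of $\Omega$ itself. The next result handles that situation for the intrinsic cost.

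**Corollary 2 (geodesic cost).** *Let $\Omega$ be a smooth compact connected manifold without boundary in the unit ball of $\mathbb R^k$, with any smooth Riemannian metric. Let $y_j\in\Omega$, and let the $x_i\in\Omega$ be independent with densities at most $\kappa$. With probability at least $1-1/n$, the matrix $C_{ij}=\operatorname{dist}(x_i,y_j)^2$ satisfies Assumption 1 with $w_j=y_j$ and $A=O_{\Omega,\kappa}(1)$.*

**Corollary 3 (other powers).** *Fix $\alpha>1$. Let $y_j\in[0,1]^k$, and let the $x_i$ be independent samples from a bounded density on $[0,1]^k$. With probability $1-O(1/n)$, the conclusions of Theorem 1 hold for $C_{ij}=\|x_i-y_j\|^\alpha$ with $A=O(1)$.*

## 3 Kernel approximation via a tree of landmarks

By Lemma B, with probability at least $1-1/n$ the probes have the following two properties. They hold for a constant $c_0$ and every compact convex $S\subseteq Q$.

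- **(P1)** $S$ contains $O(n\operatorname{vol}S+\log n)$ probes.
- **(P2)** If $n\operatorname{vol}S\ge c_0A^k\log n$, then every affine $f$ satisfies $\max_S|f|\le2\max\{|f(z)|:z\in S\text{ a probe}\}$.

We assume both from now on.

**Theorem 2.** *Let $C$ have at most $n$ rows and at most $n$ columns and satisfy Assumption 1. Let $\eta>0$ and $\theta,\xi\in(0,1)$, and let $u,v$ have slack $0\le s\le\bar s$ for a given $\bar s$. Suppose that $\eta\bar s$, $\eta A$ and $1/\xi$ are at most $2^{O(\Lambda)}$. Then a $(\theta,\xi)$-envelope can be computed with expected time, size and number of queries $O(n(A\Lambda/\theta)^{O(k)})$. The logarithms of the nonzero entries of its factors have absolute value at most $2^{O(\Lambda)}$.*

### 3.1 Preliminaries: a flat model for the slack

Define functions on $Q$ by
$$\ell_j(z):=\langle z,w_j\rangle-A\|w_j\|^2+v_j,\qquad \phi:=\max_j\ell_j,\qquad \sigma_j:=\phi-\ell_j .$$
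Each $\sigma_j$ is convex and nonnegative, so the *sections* $S_j(t):=\{z\in Q:\sigma_j(z)\le t\}$ are convex. These objects are defined from $v$ and the $w_j$ alone. The rows enter through the points $z_{ij}:=2Aw_j-g_{ij}\in Q$.

**Lemma 1.** *For all $i,j,j'$,*
$$s_{ij'}-s_{ij}\le\ell_j(z_{ij})-\ell_{j'}(z_{ij})\qquad\text{and}\qquad\sigma_j(z_{ij})\le s_{ij}.$$

*Proof.* Expanding the definitions gives
$$\ell_j(z_{ij})-\ell_{j'}(z_{ij})=\langle g_{ij},w_{j'}-w_j\rangle+A\|w_{j'}-w_j\|^2-(v_{j'}-v_j).$$
So the first claim is Assumption 1(a). It implies $\ell_{j'}(z_{ij})-\ell_j(z_{ij})\le s_{ij}-s_{ij'}\le s_{ij}$. Maximizing over $j'$ gives the second. ∎

### 3.2 Covering the sections

**Lemma 2.** *Let $t>0$ and $\delta\in(0,\frac12]$. The columns with $S_j(t)\neq\emptyset$ can be partitioned into clusters $B$, each with a center $c(B)\in B$, such that*

1. *$|\ell_j-\ell_{j'}|\le\delta(\sigma_j+t)$ on $Q$ whenever $j,j'\in B$;*
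2. *$\sum_B\operatorname{vol}S_{c(B)}(2t)=O(\delta^{-k-1}A^k)$.*

*Proof.* For such a column put $S_j:=S_j(2t)$. This set has nonempty interior, so $\|f\|_j:=\max_{S_j}|f|$ is a norm on the $(k+1)$-dimensional space of affine functions. We claim that
$$|f(z)|\le2\|f\|_j\,\big(1+\sigma_j(z)/t\big)\qquad\text{for all }z\in Q.\tag{2}$$
This is clear if $z\in S_j$. Otherwise take $z_0\in S_j(t)$ and $\lambda:=t/\sigma_j(z)$. By convexity $z':=(1-\lambda)z_0+\lambda z$ lies in $S_j$. Since $f(z)=(f(z')-(1-\lambda)f(z_0))/\lambda$, the claim follows.

Process the columns in any order. Assign $j$ to an existing center $c$ with $\|\ell_j-\ell_c\|_c\le\delta t/6$ if there is one, and otherwise make $j$ a center. If $j$ is assigned to $c$, then (2) gives
$$|\sigma_j-\sigma_c|=|\ell_j-\ell_c|\le\tfrac\delta3(\sigma_c+t).$$
Hence $\sigma_c+t\le\frac65(\sigma_j+t)$, and item 1 follows from the triangle inequality.

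For item 2, let $m_c$ be the centroid of $S_c$, and call $\frac12(S_c+m_c)$ the *core* of $c$. Its volume is $2^{-k}\operatorname{vol}S_c$. The centroid of a convex body satisfies $m_c-\frac1k(S_c-m_c)\subseteq S_c$. So an affine function $f$ that is nonnegative on $S_c$ has $f(m_c)\ge\|f\|_c/(k+1)$, and $f\ge\|f\|_c/(2k+2)$ on the core.

Suppose the cores of $c$ and $c'$ share a point. The affine function
$$f:=\ell_c-\ell_{c'}+2t=\sigma_{c'}+(2t-\sigma_c)$$
is at least $\sigma_{c'}\ge0$ on $S_c$, and at most $4t$ at the shared point. Therefore $\sigma_{c'}\le8(k+1)t$ on $S_c$. This gives $\|\ell_c-\ell_{c'}\|_c=O(t)$ and, by (2), $\|\cdot\|_c=O(\|\cdot\|_{c'})$. The same holds with $c$ and $c'$ exchanged.

Now consider all centers whose cores contain a given point, and use the norm of one of them. Their functions $\ell_c$ lie in a ball of radius $O(t)$. By the rule for creating centers and the comparison of norms, they are pairwise $\Omega(\delta t)$ apart. So there are $O(\delta^{-k-1})$ of them. Integrating this bound over $Q$ proves item 2. ∎

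The algorithm never computes these clusters. They serve only to bound its running time.

### 3.3 Building the tree

Fix $\beta\in(0,\frac12]$ and $\tau>0$. Let $t_l:=2^{L-l}\tau$ for $0\le l\le L$, where $L\ge1$ is least such that $t_0\ge\bar s+12A\sqrt k$. Each $\sigma_j$ is 2-Lipschitz, so Lemma 1 gives $\sigma_j\le t_0$ on $Q$.

Every node has a set $J$ of columns and a set $\Pi$ of probes. The root has all columns and all probes. Level $l$ is built from level $l-1$ as follows.

1. At each node, use Lemma C to choose at most $k+1$ *landmark* probes in $\Pi$. Every vector $(z,1)$ with $z\in\Pi$ is then a combination of the corresponding landmark vectors, with coefficients in $[-2,2]$.
2. Map each $j\in J$ to the vector of values of $\ell_j$ at the landmarks. Split $J$ by the cells of a grid of side $\beta t_l/(4k+4)$, with a fresh uniform shift. The nonempty parts are the children, and there is one child if $\Pi=\emptyset$. Each child picks a representative column $j_0$.
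3. For each probe $z$, let $\hat\phi(z)$ be the largest value of $\ell_{j_0}(z)$ over all children of nodes that hold $z$.
4. Give each child the probes $z$ of its parent with $\hat\phi(z)-\ell_{j_0}(z)\le3t_l$.

We then pass the rows down. The root has the set $I$ of all rows. A node with a row set is *small* if $|I|\le A(c_0A^k+1)\log n$, and *terminal* if it is small or lies at level $L$. Each level-$l$ child of a nonterminal node receives the rows $\{i\in I:s_{ij_0}\le\frac32t_l\}$. Nodes below a terminal node receive no row set.

**Lemma 3.** *Let $j,j'$ be columns of a node at level $l$.*

1. *$\Pi$ contains every probe in $S_j(2t_l)$, and $\Pi\subseteq S_j(4t_l)$.*
2. *If the node has a row set, then $\{i:s_{ij}\le t_l\}\subseteq I\subseteq\{i:s_{ij}\le2t_l\}$.*
3. *If moreover $l\ge1$, then $|s_{ij}-s_{ij'}|\le\beta t_l$ for every row $i$ of its parent.*

*Proof.* We use induction on $l$. The claims hold at the root. Steps 1 and 2 ensure that
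$$|\ell_j-\ell_{j'}|\le\beta t_l/2\quad\text{on the probes of the parent}.\tag{3}$$
Take a probe $z$ and a column that attains $\phi(z)$. By induction, the node of that column at level $l-1$ holds $z$. So (3) gives $\phi(z)-\beta t_l/2\le\hat\phi(z)\le\phi(z)$. On the probes of the parent, the quantity tested in step 4 is therefore within $\beta t_l$ of $\sigma_j(z)$. This proves item 1.

Suppose the node has a row set, so that its parent is not small. By induction and Lemma 1, $z_{ij}\in S_j(2t_{l-1})$ for every row $i$ of the parent. Assumption 1(b), applied to the set $2Aw_j-S_j(2t_{l-1})$, gives
$$n\operatorname{vol}S_j(2t_{l-1})\ge c_0A^k\log n.$$
The parent holds all probes in this section. So (3) and (P2) give $|\ell_j-\ell_{j'}|\le\beta t_l$ on the whole section, and in particular at $z_{ij}$. Lemma 1 yields $s_{ij'}-s_{ij}\le\beta t_l$. Exchanging $j$ and $j'$ proves item 3. Item 2 follows by taking $j'=j_0$, since $\beta\le\frac12$. ∎

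This exchange of $j$ and $j'$ is why a one-sided hypothesis suffices, and why the cut locus causes no difficulty.

**Lemma 4.** *The expected work to build the tree and pass the rows down is $O(n(AL/\beta)^{O(k)}\log n)$.*

*Proof.* Sorting columns into cells costs $O(n\log n)$ per level. We account for the remaining work at level $l$ by charging each node for the probes and rows of its parent.

Apply Lemma 2 with $t=8t_l$ and $\delta=\beta/(64(k+1)^2L)$. Let $j$ be a column of a level-$l$ node with nonzero charge. The probes of its parent lie in $S_j(t)$, and the rows of its parent have $\sigma_j(z_{ij})\le s_{ij}\le t$. So $S_j(t)\ne\emptyset$, and $j$ belongs to a cluster $B$, with center $c$.

By item 1 of Lemma 2, these probes lie in $S_c(2t)$. By the same item and Lemma 1, these rows have $s_{ic}\le2t$, and hence $z_{ic}\in S_c(2t)$. By (P1) and Assumption 1(b), the charge is at most
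$$O\big(A\,(n\operatorname{vol}S_c(2t)+\log n)\big).\tag{4}$$

It remains to count the nodes that meet $B$. Consider the splitting of a node $J$ at level $a-1$, where $a\le l$. At each landmark, $\sigma_j\le8t_a$ for all $j\in J$. So the values of $\ell_j$ there, for $j\in B\cap J$, lie in an interval of length $16\delta t_a$. The grid is shifted after the landmarks are chosen. Conditionally on the earlier levels, the expected number of children meeting $B$ is thus at most
$$\big(1+64(k+1)\delta/\beta\big)^{k+1}\le e^{1/L}.$$
In expectation, then, at most $e$ nodes at level $l$ meet $B$. Sum (4) over the at most $n$ clusters using item 2 of Lemma 2, and then sum over the levels. ∎

### 3.4 Proof of Theorem 2

Take $\tau=c\Lambda/\eta$ and $\beta=\theta/(4\eta\tau)$. Then $L=O(\Lambda)$, and $Le^{-\eta\tau/2}\le\xi$ if the constant $c$ is large enough. We let $\tilde K$ be the sum of a near part and a far part.

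The near part is supported on the blocks $I\times J$ of terminal nodes, which are disjoint. On the block of a small node it equals $K$, stored row by row. These blocks have $O(nA^{k+1}\log n)$ entries in total. On any other terminal block it is the rank-one matrix with entries $e^{\theta/4}K_{ij_0}$. By Lemma 3 this lies between $K$ and $e^{\theta/2}K\le(1+\theta)K$.

The far part is $\sum e^{-\eta t_l/2}\mathbf 1_I\mathbf 1_J^\top$, summed over the nonterminal nodes with row sets. Suppose $(i,j)$ lies in no terminal block, and let $l$ be the last level at which it lies in a block. Lemma 3 gives $s_{ij}>t_{l+1}=t_l/2$, so the far part is at least $K_{ij}$.

Conversely, any pair lies in at most $L$ nonterminal blocks. For each of them,
$$t_l/2\ge\max(\tau,s_{ij}/4)\ge\tau/2+s_{ij}/8.$$
So the far part is at most $\xi K^{1/8}$ everywhere. Lemma 4 bounds the time and the size, and the bound on the logarithms follows from $\eta t_0\le2^{O(\Lambda)}$. ∎

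## 4 Scaling with an approximate kernel matrix

This section holds for every cost matrix.

**Theorem 3.** *Let $(u,v)$ be feasible and $2^{-O(\Lambda)}\le\theta\le\frac12$. Let $\tilde K$ be a $(\theta,\theta/n^2)$-envelope of size $m\le2^{O(\Lambda)}$, with factors bounded as in Theorem 2. In expected time $m^{1+o(1)}\Lambda^{O(1)}$ we can compute $\hat P\in\mathcal M(p,q)$ and feasible $(u',v')$ such that*
$$D(u',v')-D(u,v)\ge\tfrac1{32}\big(V(\hat P)-D(u,v)\big)-3\theta/\eta .$$

We use two published results. First, on a graph with $m$ arcs, integer demands and capacities at most $U$, and integer costs at most $U$ in absolute value, an exact minimum-cost flow can be found in time $m^{1+o(1)}\log^2U$ (van den Brand et al., 2023, Theorem 1.1). The flow may be taken integral. Second, shortest paths with such costs and no negative cycle can be found in expected time $m\log^{O(1)}(mU)$ (Bernstein, Nanongkai and Wulff-Nilsen, 2022). Applied to the residual graph, this gives optimal dual variables.

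### 4.1 Using a minimum-cost flow

Form a network with a source of supply $p_i$ for each row, a sink of demand $q_j$ for each column, and a hub for each term $U_hV_h^\top$. For the nonzero entries of the factors, add arcs $i\to h$ and $h\to j$ with weights
$$a_{ih}:=U_h(i)\|V_h\|_1,\qquad a_{hj}:=V_h(j)\|U_h\|_1 .$$
With $a_h:=\sum_ia_{ih}=\sum_ja_{hj}$, we have
$$\tilde K_{ij}=\sum_h\frac{a_{ih}a_{hj}}{a_h},\qquad\sum_ea_e=2\|\tilde K\|_1\le2+4\theta\le4.$$
Since $\tilde K>0$, every source is connected to every sink.

Node variables $\varphi_i,\chi_h,\psi_j$ define *tensions* $\lambda_{ih}:=\varphi_i-\chi_h$ and $\lambda_{hj}:=\chi_h+\psi_j$. Write $\operatorname{kl}(f,a):=f\log(f/a)-f+a\ge0$, summed over entries when the arguments are arrays.

**Lemma 5.** *Within the time bound of Theorem 3, we can find a flow $f$ from $p$ to $q$ and node variables such that*
$$\sum_e\big[f_e\lambda_e-a_e(e^{\lambda_e}-1)\big]\ge\tfrac12\sum_e\operatorname{kl}(f_e,a_e)-\theta .$$

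*Proof.* Let $\gamma:=\theta/8$, and let $\pi$ round toward zero into the set $\{0,\pm\gamma,\pm2\gamma,\pm4\gamma,\dots\}$. Say that $\lambda$ *fits* $y$ if it lies between the one-sided limits of $\pi$ at $y$. Then $\lambda$ lies between $0$ and $y$, and $|\lambda|\ge|y|/2$ unless $|y|\le\gamma$.

For $f>0$, the concave function $\lambda\mapsto f\lambda-a(e^\lambda-1)$ vanishes at $0$. It attains its maximum $\operatorname{kl}(f,a)$ at $y=\log(f/a)$, and this maximum is at most $\gamma a$ if $|y|\le\gamma$. Hence
$$f\lambda-a(e^\lambda-1)\ge\tfrac12\operatorname{kl}(f,a)-\gamma a\qquad\text{whenever $\lambda$ fits }\log(f/a).\tag{5}$$

Measure flow in units of $\mu:=2^{-b}/N$, where the integer $b$ is chosen below. On arc $e$, let the $r$th unit cost $\pi(\log(r\mu/a_e))$, for $1\le r\le1/\mu+1$. These logarithms are bounded in absolute value by some $B\le2^{O(\Lambda)}+\log(1/\mu)$. Choose $b=O(\Lambda)$ so that $m\mu(2B+4)\le\theta/2$.

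The unit costs on each arc are nondecreasing and take $O(\Lambda)$ values, all multiples of $\gamma$. So this is an integer minimum-cost flow problem, with $O(\Lambda)$ parallel copies of each arc. Compute an optimal flow and optimal dual variables. By complementary slackness, $\lambda_e$ is at most the cost of the first unused unit on $e$. If $f_e>0$, it is also at least the cost of the last used unit.

If $f_e>0$, then $\lambda_e$ fits $\log(f'/a_e)$ for some $f'\in[f_e,f_e+\mu]$. Apply (5) to $f'$. Replacing $f'$ by $f_e$ loses at most $2B\mu$.

If $f_e=0$, then $\lambda_e\le\pi(\log(\mu/a_e))$. This gives $e^{\lambda_e}\le\frac12$ when $a_e\ge4\mu$, and $a_ee^{\lambda_e}\le4\mu$ otherwise. In both cases $a_e(1-e^{\lambda_e})\ge\frac12\operatorname{kl}(0,a_e)-4\mu$.

The total loss is at most $4\gamma+m\mu(2B+4)\le\theta$. ∎

### 4.2 Proof of Theorem 3

*The coupling.* Let $f_h$ be the flow through hub $h$, and put $\hat P_{ij}:=\sum_{h:f_h>0}f_{ih}f_{hj}/f_h$. This matrix is a coupling. For each hub, direct expansion gives
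$$\sum_{ij}\operatorname{kl}\Big(\frac{f_{ih}f_{hj}}{f_h},\frac{a_{ih}a_{hj}}{a_h}\Big)=\sum_i\operatorname{kl}(f_{ih},a_{ih})+\sum_j\operatorname{kl}(f_{hj},a_{hj})-\operatorname{kl}(f_h,a_h),$$
where $0/0=0$. The function $\operatorname{kl}$ is subadditive, so
$$\sum_e\operatorname{kl}(f_e,a_e)\ge\operatorname{kl}(\hat P,\tilde K)=\mathsf{KL}(\hat P\|\tilde K)-1+\|\tilde K\|_1.\tag{6}$$
By Jensen's inequality, the upper envelope bound and Hölder's inequality,
$$\begin{aligned}\tfrac18\mathsf{KL}(\hat P\|K)-\mathsf{KL}(\hat P\|\tilde K)&\le\log\sum_{ij}\tilde K_{ij}(\hat P_{ij}/K_{ij})^{1/8}\\&\le\log\Big((1+\theta)\sum_{ij}K_{ij}^{7/8}\hat P_{ij}^{1/8}+\theta\Big)\le2\theta.\end{aligned}\tag{7}$$

*The potentials.* Compute $Z:=\sum_{ij}\tilde K_{ij}e^{(\varphi_i+\psi_j)/2}$ in time $O(m)$, and set
$$u':=u+\eta^{-1}(\varphi/2-\log Z),\qquad v':=v+\eta^{-1}\psi/2 .$$
These potentials are feasible because $K\le\tilde K$. At each hub, the Cauchy–Schwarz and arithmetic–geometric mean inequalities give
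$$\frac1{a_h}\sum_ia_{ih}e^{\lambda_{ih}/2}\sum_ja_{hj}e^{\lambda_{hj}/2}\le\frac12\Big(\sum_ia_{ih}e^{\lambda_{ih}}+\sum_ja_{hj}e^{\lambda_{hj}}\Big).$$
So $Z\le\frac12\sum_ea_ee^{\lambda_e}$. Flow conservation gives $\sum_ef_e\lambda_e=\langle p,\varphi\rangle+\langle q,\psi\rangle$. Using $-\log Z\ge1-Z$, then Lemma 5 with (6), and finally (7) with $\|\tilde K\|_1\le1+2\theta$, we obtain
$$\begin{aligned}\eta\big(D(u',v')-D(u,v)\big)&\ge\tfrac12\sum_e\big[f_e\lambda_e-a_e(e^{\lambda_e}-1)\big]+1-\|\tilde K\|_1\\&\ge\tfrac14\mathsf{KL}(\hat P\|\tilde K)+\tfrac34\big(1-\|\tilde K\|_1\big)-\tfrac\theta2\\&\ge\tfrac1{32}\mathsf{KL}(\hat P\|K)-3\theta .\end{aligned}$$
Identity (1) completes the proof. ∎

## 5 Proof of Theorem 1

**Error analysis.** First let $\eta<\infty$. The initial potentials are feasible, and Theorem 3 preserves feasibility. When Algorithm 1 stops, Theorem 3 gives
$$V(\hat P)-\hat W\le192\theta/\eta\le\varepsilon.$$
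Feasibility gives $\hat W\le W_\eta\le V(\hat P)$. The optimal coupling $P^\eta$ is itself a rescaled kernel. Applying (1) with its potentials gives $\mathsf{KL}(\hat P\|P^\eta)=\eta(V(\hat P)-W_\eta)\le\eta\varepsilon$.

**Runtime analysis.** In a round that does not stop, the increase $\Delta$ of $D$ exceeds $3\theta/\eta$. Hence
$$2\Delta\ge\Delta+3\theta/\eta\ge(W_\eta-D)/32.$$
So the gap $W_\eta-D$ shrinks by a factor $63/64$. It starts at no more than $2R+2\log n$, and the algorithm stops once it is at most $3\theta/\eta$. There are therefore $O(\Lambda)$ rounds.

Since $s\ge0$ and $D$ increases, in every round
$$N^{-2}\|s\|_\infty\le\sum_{ij}p_iq_js_{ij}\le R-D\le2R+2\log n.$$
Thus Theorem 2 applies, and each envelope has expected size $O(nM)$. Its size is always polynomial in $n$ and $\Lambda$, so the flow computations take expected time $n^{1+o(1)}M$.

**The unregularized case.** Run Algorithm 1 with the finite parameter $\eta=c\Lambda/\varepsilon$, so that $\theta=1/192$. In the last round,
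$$\eta\langle s,\hat P\rangle=\mathsf{KL}(\hat P\|K)+H(\hat P)\le1+2\log n.$$
On the last network, solve one more minimum-cost flow problem, with linear arc costs $\lceil-\log U_h(i)\rceil$ and $\lceil-\log V_h(j)\rceil$.

We have $K\le\tilde K\le2K^{1/8}$. So every path from $i$ to $j$ costs at least $\eta s_{ij}/8-1$, and the cheapest costs at most $\eta s_{ij}+\log m+2$. Take an optimal flow in units of $1/N$, and pair inflow with outflow greedily at each hub. This gives a coupling $P'$ with at most $m$ nonzero entries. Comparing its cost with that of routing $\hat P$ along cheapest paths shows that $\eta\langle s,P'\rangle=O(\Lambda)$.

Since $s\ge0$,
$$\hat W\le W_\infty\le\langle C,P'\rangle=\hat W+\langle s,P'\rangle\le\hat W+\varepsilon$$
when the constant $c$ is large enough. We return $P'$ and $\hat W$. ∎

## 6 Adaptivity: proofs of the corollaries

Assumption 1 asks only that the vectors $g_{ij}$ exist. This lets us use more coordinates than the manifold has dimensions.

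**Lemma 6.** *Let $A_0\ge1$, and let $T_j\subseteq\mathbb R^k$ be subspaces with $\operatorname{dist}(w_{j'}-w_j,T_j)\le A_0\|w_{j'}-w_j\|^2$ for all $j,j'$. For each $j$, let $g_{1j},\dots,g_{nj}\in T_j$ be independent, with densities at most $A_0$ on $T_j$. Outside an event of probability $n^{-3}$, if these vectors satisfy Assumption 1(a) with constant $A_0$, then Assumption 1 holds with $A=O(A_0)$.*

*Proof.* Add to each $g_{ij}$ an independent uniform point of the unit ball of $T_j^\perp$. Part (a) remains true with constant $2A_0$. The new vectors have density $O(A_0)$ in $\mathbb R^k$, so Lemma A and a union bound over $j$ give part (b). ∎

### 6.1 Proof of Corollary 1

**Coordinates.** We use a random projection, in the manner of Baraniuk and Wakin (2009). Three standard facts about reach are needed (Federer, 1959; Niyogi, Smale and Weinberger, 2008):

- $\operatorname{dist}(y'-y,T_y\Omega)\le\frac\kappa2\|y'-y\|^2$ for all $y,y'\in\Omega$;
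- geodesics of $\Omega$ have curvature at most $\kappa$;
- $\Omega$ has $\rho$-nets of size $O(\rho^{-k})$.

For small $\rho$, the first two facts put every unit tangent vector and every secant direction within $O(\rho)$ of the direction of a secant of length at least $\rho$. Moving the endpoints of that secant to a $\rho^2$-net changes its direction by $O(\rho)$. So these directions have $\rho$-covering number $O(\rho^{-4k})$.

Let $G$ be a $7k\times d$ standard Gaussian matrix. Consider the lines spanned by the vectors $y_j$ and $y_{j'}-y_j$, together with the tangent spaces $T_{y_j}\Omega$. With probability at least $1-1/n$, the norm of $G$ is at most some $b=\Theta(\sqrt{\log n})$ on the sum of any two of these subspaces.

Let $\mathcal U$ be the set of secant directions between data points and unit tangent vectors at data points. Put $\rho:=1/(b\log n)$, and take a $\rho$-net inside $\mathcal U$ of size $O(\log^{6k}n)$. A fixed unit vector $e$ has $\|Ge\|\le2/\log n$ with probability $O(\log^{-7k}n)$. So with probability $1-O(1/\log n)$, the matrix $\bar G:=G/b$ satisfies
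$$\rho\le\|\bar Ge\|\le1\qquad\text{for all }e\in\mathcal U.$$
Fix such a $G$. The algorithm uses the coordinates $w_j:=\bar Gy_j\in\mathbb R^{7k}$.

**Verifying Assumption 1.** Let $T_j:=\bar G\,T_{y_j}\Omega$, and define $g_{ij}\in T_j$ by
$$\langle g_{ij},\bar Ge\rangle=2\langle y_j-x_i,e\rangle\qquad\text{for all }e\in T_{y_j}\Omega .$$
This is an expanding affine image of the tangential projection of $x_i$, so its density is at most $\kappa$.

Let $\nu$ be the component of $y_{j'}-y_j$ normal to $\Omega$ at $y_j$. Then
$$\operatorname{dist}(w_{j'}-w_j,T_j)\le\|\bar G\nu\|\le\|\nu\|\le\kappa\rho^{-2}\|w_{j'}-w_j\|^2,$$
and
$$C_{ij'}-C_{ij}-\langle g_{ij},w_{j'}-w_j\rangle=\|y_{j'}-y_j\|^2+2\langle y_j-x_i,\nu\rangle-\langle g_{ij},\bar G\nu\rangle .$$
Apply condition (i) to the $n^2$ vectors $\nu$ and to orthonormal bases of the tangent spaces. With probability at least $1-1/n$, we get $|\langle x_i,\nu\rangle|=O(\|\nu\|\log n)$ and $\|g_{ij}\|=O(\rho^{-1}\log n)$ throughout. Lemma 6 now applies with $A_0=O(\rho^{-3}\log n)$.

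Condition (i) also gives $R\le(nd)^{O(1)}$ with the same probability. Each query takes time $O(d)$. This proves the first statement.

**Analytic manifolds.** We change only the choice of $\beta$ and the near part on terminal blocks that are not small. Take $2\beta\eta\tau=1/(16r)$, where $r=\Lambda^{O(k)}$ is specified below. Fix a row $i_0$ of such a block. Then
$$K_{ij}=\frac{K_{ij_0}K_{i_0j}}{K_{i_0j_0}}E_{ij},\qquad E_{ij}:=\exp\big(2\eta\langle x_i-x_{i_0},y_j-y_{j_0}\rangle\big).$$
By Lemma 3, the exponent is at most $1/(16r)$ in absolute value.

Let $m=\lceil c\Lambda\rceil$ and $\Phi(y):=(1,y)^{\otimes m}$. Truncating the exponential series at degree $m$ gives tensors $F_i$ with
$$|E_{ij}-\langle F_i,\Phi(y_j)\rangle|\le2^{-m},\qquad\|F_i\|\le\bar F:=2^{O(m\Lambda)}.$$
Cover $\Omega$ by finitely many parametrizations whose Taylor series converge geometrically, and truncate them at degree $O(m\Lambda)$. Composing the truncations with $\Phi$ gives polynomials of degree $O(m^2\Lambda)$ in $k$ variables. So $\Phi(\Omega)$ lies within $2^{-m}/\bar F$ of a subspace of dimension $r=O((m^2\Lambda)^k)$.

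Apply Lemma C to the vectors $\Phi(y_j)$, $j\in J$, whose inner products are $(1+\langle y_j,y_{j'}\rangle)^m$. It gives $r'\le r$ columns $j_a$ and coefficients $|c_{ja}|\le2$. Test the resulting approximation against $F_i$ and against the constant coordinate. This shows that $E_{ij}$ is within $O(r2^{-m})$ of
$$1+\sum_ac_{ja}(E_{ij_a}-1)=\frac1{2r'}\sum_a\sum_\pm\Big(1\pm\frac{c_{ja}}4\Big)\Big(1\pm4r'(E_{ij_a}-1)\Big).$$
The error is at most $\theta/8$ if $c$ is large, and each bracketed factor on the right lies in $[\frac12,\frac32]$. Multiplying by $1+\theta/3$ gives a nonnegative factorization, with $2r'$ terms, of a matrix between $E$ and $(1+\theta)E$. Since $1/\beta=\Lambda^{O(k)}$, the envelope has expected size $O(n\Lambda^{O(k)})$. ∎

**Exact matching.** Suppose the $x_i$ are standard Gaussian, the weights are uniform, and the $y_j$ are pairwise at least $\varsigma$ apart. Condition on all points except $x_i$. The best matching that sends $i$ to $j$ has total cost $\|x_i-y_j\|^2$ plus a constant depending on $j$. Two of these costs are within $\varsigma n^{-4}$ of each other with probability at most $n^{-4}$. By a union bound, with probability at least $1-1/n$ the best matching beats every other by more than $\varsigma n^{-4}$. Taking $\eta=\infty$, $N=n$ and $\varepsilon=\varsigma n^{-5}$ therefore returns the exact optimum.

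### 6.2 Proof of Corollary 2

For almost every $x_i$ there is a unique shortest vector $\zeta\in T_{y_j}\Omega$ with $\exp_{y_j}\zeta=x_i$. The density of $\zeta$ is that of $x_i$ times the Jacobian of the exponential map, so it is $O(\kappa)$ by compactness.

Fix a small $\lambda>0$ depending on $\Omega$, and put $x':=\exp_{y_j}(\lambda\zeta)$. The triangle and Cauchy–Schwarz inequalities give
$$\operatorname{dist}(x_i,y)^2\le\frac{\operatorname{dist}(x_i,x')^2}{1-\lambda}+\frac{\operatorname{dist}(x',y)^2}{\lambda},$$
with equality at $y=y_j$. Since $x'$ lies well within the injectivity radius of $y_j$, the right side is smooth in $y$, with uniformly bounded derivatives on a neighborhood of $y_j$ of fixed size.

Let $g_{ij}$ be its gradient at $y_j$ for the metric induced by $\mathbb R^k$. Assumption 1(a) holds for nearby $y_{j'}$ by Taylor's theorem, and for distant $y_{j'}$ by boundedness. The vector $g_{ij}$ is the image of $-2\zeta$ under a linear map that depends only on $y_j$ and has uniformly bounded inverse. So it has density $O(\kappa)$, and Lemma 6 applies with $T_j=T_{y_j}\Omega$. ∎

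### 6.3 Proof of Corollary 3

Assumption 1 is used only to build envelopes, and envelopes of the blocks of a partition add up to an envelope of the whole matrix. We use the partition of the fast multipole method (Greengard and Rokhlin, 1987).

For a dyadic cube $B$, let $B^+$ be the concentric cube with three times its side, and let $\hat B$ be its parent. Each proper dyadic subcube $B$ of side $r\ge n^{-1/k}$ defines a block, with the columns in $B$ and the rows in $\hat B^+\setminus B^+$. By Lemma A, only $O(n\log n)$ pairs lie in no block. We store these exactly.

In a block, divide lengths by $r\sqrt k$ and costs by $r^\alpha$, and multiply $\eta$ by $r^\alpha$. The rows are now at distance $\Theta(1)$ from the cube. The cost has bounded first and second derivatives there, and $x\mapsto\nabla_y\|x-y\|^\alpha$ is injective with Jacobian bounded below.

By Lemma A, the block satisfies Assumption 1 with $A=O(1)$, with $n$ replaced outside logarithms by
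$$n_B:=\Theta(nr^k+\log n)+\#\{j:y_j\in B\}.$$
Run Section 3 on each block with $n_B$ probes and the same replacement. There are $O(n)$ blocks, so Lemmas A and B hold for all of them with probability $1-O(1/n)$. Finally, $\sum_Bn_B=O(n\log n)$. ∎

## 7 Lower bounds

The exponent 2 in Assumption 1(a) is the exact threshold for almost-linear time. The spread condition is also necessary. So is a polynomial dependence on $1/(\eta\varepsilon)$, in the absence of further smoothness.

**Proposition 1.** *Let $k=1$, $A=4$ and $\varepsilon=n^{-4}/20$, with uniform weights. A randomized algorithm that approximates $W_\eta$ within $\varepsilon$, with probability at least $2/3$, needs*

1. *$\Omega(n^{(3-\alpha)/2})$ queries at $\eta=\infty$, if the exponent 2 in (a) is replaced by $1+\alpha$ with $0\le\alpha<1$;*
2. *$\Omega(n^2)$ queries at $\eta=\infty$, if (b) is dropped;*
3. *$\Omega(n^2)$ queries at $\eta=1$, under Assumption 1 as stated.*

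*Proof.* Let $w_j=j/n$. In each case we give a base matrix and a set of entries. Lowering any one of these entries preserves the hypotheses and lowers the value by more than $2\varepsilon$. Detecting the change is unstructured search, which needs a number of queries proportional to the size of the set.

For item 1, take $C_{ij}=(i-j)^2/n^2$ and $g_{ij}=2(j-i)/n$. The value is $0$. Lower one entry with $0<j-i\le\frac12n^{(1-\alpha)/2}$ by $n^{-1-\alpha}$. Consider the permutation that sends $i$ to $j$, shifts $i+1,\dots,j$ down by one, and fixes the rest. Its total cost is at most
$$2(j-i)^2/n^2-n^{-1-\alpha}\le-\tfrac12n^{-1-\alpha}.$$

For item 2, take $C=0$ and $g=0$, and lower any entry by $n^{-2}$. The value falls by $n^{-3}$.

For item 3, take the base matrix of item 1 and lower any entry by $n^{-2}$. The optimal coupling for the base matrix satisfies $P_{ij}P_{i'j'}\ge e^{-2}P_{ij'}P_{i'j}$. Summing over $i',j'$ gives $P_{ij}\ge e^{-2}n^{-2}$. So the value falls by at least $e^{-2}n^{-4}$. ∎

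## Appendix A. Omitted proofs

**Lemma A.** *Take $O(n)$ independent random points of $\mathbb R^k$, each of which may be absent. Suppose the expected number in any Borel set $S$ is at most $\lambda\operatorname{vol}S$. With probability at least $1-n^{-4}$, every convex $S$ contains $O(\lambda\operatorname{vol}S+\log n)$ of the points.*

*Proof.* By John's theorem, every convex body lies in a simplex of comparable volume, so it suffices to treat simplices. Let $X(S)$ count the points in $S$, and let $X'(S)$ count those of an independent copy. Suppose some simplex has $X(S)>4\mathbb EX(S)+b$. By Markov's inequality, it has $X(S)-2X'(S)>b$ with conditional probability at least $\frac12$.

Condition on the unordered pairs formed by each point and its copy. Simplices cut out $n^{O(1)}$ subsets of these points. For each subset, $\mathbb Ee^{(X-2X')/3}\le1$, because $\frac12(e^{1/3}+e^{-2/3})<1$. So the failure probability is at most $n^{O(1)}e^{-b/3}$. Take $b=O(\log n)$. ∎

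**Lemma B.** *Draw $n'=O(n)$ uniform points of $Q$. With probability at least $1-2n^{-4}$, properties (P1) and (P2) hold with $n'$ in place of $n$ outside logarithms.*

*Proof.* Lemma A gives (P1). By John's theorem and the $\varepsilon$-net theorem for ellipsoids (Haussler and Welzl, 1987), with probability at least $1-n^{-4}$ every convex subset of $Q$ of relative volume at least $c\log n/n'$ contains a probe. Let $z$ maximize $|f|$ on $S$. On $\frac34z+\frac14S\subseteq S$ we have $|f|\ge\frac12|f(z)|$. This set has volume $4^{-k}\operatorname{vol}S$, so it contains a probe if $c_0$ is large enough. ∎

**Lemma C.** *Suppose vectors $v_1,\dots,v_m$ lie within distance $\zeta\ge0$ of an $r$-dimensional subspace. With $mr^{O(1)}$ inner products and other operations, we can select at most $r$ of them, $v_{j_1},v_{j_2},\dots$, and find coefficients $|c_{ja}|\le2$ such that*
$$\Big\|v_j-\sum_ac_{ja}v_{j_a}\Big\|\le2(r+1)\zeta\qquad\text{for all }j.$$

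*Proof.* Select $\min(r,\text{rank})$ of the vectors so that no single exchange more than doubles the volume $\mathcal V$ of their parallelepiped. Greedy selection is within a factor $r!$ of the maximum volume (Çivril and Magdon-Ismail, 2009), so at most $\log_2r!$ further exchanges are needed.

Let $c_{ja}$ be the coefficients of the orthogonal projection of $v_j$ onto the span of the selected vectors. Exchanging $v_{j_a}$ for $v_j$ gives volume at least $|c_{ja}|\mathcal V$, so $|c_{ja}|\le2$.

If the rank is at most $r$, the residuals vanish. Otherwise, consider $v_j$ together with the $r$ selected vectors. Their projections onto the given subspace are linearly dependent. Normalizing the largest coefficient of a dependence to one shows that one of these vectors lies within $(r+1)\zeta$ of the span of the others. The others have volume at most $2\mathcal V$, so all $r+1$ have volume at most $2(r+1)\zeta\mathcal V$. This volume equals $\mathcal V$ times the norm of the residual of $v_j$. ∎
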